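\documentclass[a4paper,10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\M}{\langle M\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Smallest Bounding Regions of Switched Affine Systems:\\ Sum-of-Squares Degree and Critical Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A switched affine system is known to be ultimately bounded under dwell-time switching if its linear part is uniformly asymptotically stable on the same class of signals. We show that this condition is also necessary, and that the bounding regions then shrink to a smallest compact attractive set. Under the same condition, and for every dwell time including zero, Lyapunov polynomials of degree at most $d$ satisfying sum-of-squares constraints give bounding regions within Hausdorff distance $O(1/d)$ of this set. A three-mode system in dimension $30$ shows that the order $1/d$ cannot be improved in general, even by polynomial sublevel sets that carry no certificate. We then let the dwell time $\tau$ decrease to its critical value $\tau_{\min}$. For two modes whose linear part has a dominant cycle of two arcs, and whose equilibria are in general position, the diameter of the smallest attractive set has exact order $(\tau-\tau_{\min})^{-\gamma}$, with $\gamma=1$, $1/2$ or $0$. Each case occurs on an open set of pairs of $2\times2$ matrices. In the last case, solutions remain bounded at $\tau_{\min}$ itself, where the linear part is not asymptotically stable.
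\end{abstract}

\section{Introduction}
A switched system consists of vector fields $f_1,\dots,f_M$ on $\R^n$ and of a signal $\sigma$ that decides which of them drives the state:
\[
\dot x(t)=f_{\sigma(t)}(x(t)).
\]
Most of the stability theory assumes that the vector fields vanish at a common point, see~\cite{Lib}. The simplest model without a common equilibrium is the switched \emph{affine} system, where $f_i(x)=A_ix+b_i$. It describes, for instance, power converters and linear plants with changing set points. Its solutions do not in general converge to a point, so one looks for a compact set in which they end up, and one wants this set to be as small as possible.

Della Rossa, Egidio and Jungers~\cite{DEJ} study this problem when $\sigma$ is an uncontrolled input. Assuming that the linearization $\dot x=A_\sigma x$ is uniformly globally asymptotically stable (UGAS) on the class of signals considered, they prove two theorems:
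\begin{itemize}[leftmargin=*]
\item under \emph{arbitrary switching} there is a minimal compact forward invariant set, which attracts all solutions exponentially \cite[Theorem~1, Proposition~2]{DEJ}, see also~\cite{NBSN};
\item under \emph{dwell-time switching} there is a compact \emph{bounding region}, in which every solution eventually stays \cite[Theorem~2]{DEJ}.
\end{itemize}
They also compute outer estimates by linear matrix inequalities and sum-of-squares (SOS) programs. These results do not say how far the regions obtained are from the best possible one, or whether the gap closes as the degree of the polynomials grows. Moreover, the estimates diverge as the dwell time approaches the stability threshold \cite[Remark~3]{DEJ}, and it is not determined whether the solutions do the same.

We strengthen both theorems, treating arbitrary switching as the case of dwell time zero. A first, elementary step shows that UGAS of the linearization is necessary for ultimate boundedness, and identifies the smallest attractive set $\cK$ (Theorem~\ref{thm:min}). The main result, Theorem~\ref{thm:sos}, needs no hypothesis beyond that of~\cite{DEJ}. It gives, for all large $d$, a bounding region within distance $C/d$ of $\cK$, together with an SOS certificate of degree at most $d$. For arbitrary switching, the certificate satisfies exactly the constraints of \cite[Proposition~5]{DEJ}, which are therefore asymptotically lossless. Theorem~\ref{thm:lower} gives a single system on which the error is at least $c/d$ for every $d$, so the rate is optimal in the worst case.

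We then study the stability threshold, for two modes whose linearization has a dominant cycle of two arcs (Definition~\ref{def:dom}). Theorem~\ref{thm:crit} gives the order of growth of $\cK$, which is exact unless the difference of the two equilibria lies in a certain hyperplane. The exponent is $1$, $1/2$ or $0$. In the last case boundedness persists at the threshold, where the hypothesis of~\cite{DEJ} fails.

Several earlier results are close to ours. Minimal invariant families of sets appear in~\cite{ASJ} for constrained discrete-time systems, and dwell-time control sets in~\cite{BS}. Sufficient conditions for ultimate boundedness with several equilibria are given in~\cite{VP,PAHA}. For \emph{linear} systems, homogeneous SOS conditions are known to be lossless, both for the joint spectral radius~\cite{PJad} and under dwell time~\cite{Chesi}. For a single nonlinear vector field, Jones and Peet~\cite{JP} prove that sublevel sets of SOS Lyapunov functions converge in volume to the minimal attractor, and convergent convex programs are given in~\cite{SK,Sch}. These theorems on attractors are qualitative. A general method for bounding the convergence of the optimal values of SOS hierarchies is developed in~\cite{STL}. We know of no earlier convergence rate for the SOS approximation of the attractor of a switched affine system. Our analysis of the threshold is related to the work of~\cite{CMS,PJ} on resonance and marginal instability of linear systems. Borrowed techniques are credited where they are used.

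Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:min} constructs $\cK$. Section~\ref{sec:sos} contains the upper and lower bounds on the degree, Section~\ref{sec:crit} deals with the critical dwell time, and Section~\ref{sec:concl} lists some open questions.

\noindent\textbf{Notation:} We write $\M=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, its closed unit ball is $\B$, and $|x|_S$ is the distance from $x$ to a set $S$. We set $\|x\|_d^d=\sum_l|x_l|^d$. The Chebyshev polynomial of degree $k$ is $T_k$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}
Given $A_i\in\R^{n\times n}$ and $b_i\in\R^n$ for $i\in\M$, put $f_i(x)=A_ix+b_i$ and consider
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)}.
\end{equation}
For $\tau\ge0$, the class $\cS_\tau$ consists of the right-continuous signals $\sigma:[0,\infty)\to\M$ whose discontinuities $t_1<t_2<\cdots$ are locally finite and satisfy $t_k-t_{k-1}\ge\tau$, with $t_0=0$. Thus $\cS_0$ is the class of arbitrary switching signals. An \emph{arc} is an interval on which one mode is used.

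We denote by $\Psi_\sigma(t,x)$ the solution starting at $x$, by $\Psi_i(t,x)$ the flow of mode $i$, and by $\Phi_\sigma(t,s)$ the transition matrix of the \emph{linearization} $\dot x=A_\sigma x$. Then
\begin{equation}\label{eq:diff}
\Psi_\sigma(t,x)-\Psi_\sigma(t,y)=\Phi_\sigma(t,0)(x-y).
\end{equation}

\begin{defn}
The linearization is \emph{UGAS on $\cS_\tau$} if $\sup_{\sigma\in\cS_\tau}\|\Phi_\sigma(t,0)\|\to0$ as $t\to\infty$. A compact set $D$ is \emph{attractive} if $|\Psi_\sigma(t,x)|_D\to0$ for all $x\in\R^n$ and $\sigma\in\cS_\tau$. It is a \emph{bounding region} if each of these solutions stays in $D$ from some time on. System~\eqref{eq:sys} is \emph{ultimately bounded on $\cS_\tau$} if it has a bounding region.
\end{defn}

The last notion is the one called UGUB in~\cite{DEJ}. The next lemma combines the converse Lyapunov theorems of~\cite{MP,Wirth,CGPS} with a standard uniformity argument of Fenichel type. We include a proof because $\cS_0$ is not closed under limits.

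\begin{lemma}\label{lem:conv}
For $\tau\ge0$, the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Phi_\sigma(t,0)\to0$ as $t\to\infty$, for every $\sigma\in\cS_\tau$;
\item the linearization is UGAS on $\cS_\tau$;
\item there are $\kappa>0$ and norms $v_i\ge|\cdot|$ such that, for all $x\in\R^n$, $t\ge0$ and $i,j\in\M$,
\begin{equation}\label{eq:norms}
v_i(e^{A_it}x)\le e^{-\kappa t}v_i(x),\qquad v_i(e^{A_i\tau}x)\le e^{-\kappa\tau}v_j(x).
\end{equation}
\end{enumerate}
Moreover, (c) implies $\|\Phi_\sigma(t,0)\|\le\Gamma e^{-\kappa t}$ on $\cS_\tau$ for some $\Gamma\geq 1$.
\end{lemma}
\begin{proof}
The last statement follows by applying~\eqref{eq:norms} arc by arc. Hence (c) implies (b), which implies (a).

Assume (a). Let $\widetilde\cS$ be the shift-invariant class of signals that respect the dwell time except possibly on their first arc. Property (a) also holds on $\widetilde\cS$. We claim that there is $T$ such that each $\sigma\in\widetilde\cS$ has $\|\Phi_\sigma(t,0)\|\le1/2$ for some $t\le T$.

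Otherwise there are $\sigma_l\in\widetilde\cS$ with $\|\Phi_{\sigma_l}(t,0)\|>1/2$ on $[0,l]$. By the Arzel\`a--Ascoli theorem we may assume that $\Phi_{\sigma_l}(\cdot,0)$ converges locally uniformly to some $\Phi$. Each $\Phi(t)$ is invertible and has norm at least $1/2$. If $\tau>0$, extract a subsequence along which the switching times and modes converge. Then $\Phi=\Phi_\sigma(\cdot,0)$ for some $\sigma\in\widetilde\cS$, contradicting (a). If $\tau=0$, let $\sigma$ agree on $[k,k+1)$ with $\sigma_l$, where $l=l(k)$ is so large that
\[
\Phi_\sigma(k+1,k)=\Phi(k+1)(I+E_k)\Phi(k)^{-1},\qquad \|E_k\|\le2^{-k-1}.
\]
Then $\Phi_\sigma(k,0)=\Phi(k)(I+E_{k-1})\cdots(I+E_0)$ has norm at least $\frac12\prod_{l\ge1}(1-2^{-l})>0$, which again contradicts (a).

Iterating the claim gives $\|\Phi_\sigma(t,0)\|\le Ce^{-\kappa t}$ on $\widetilde\cS$ for some $\kappa>0$. Let $v_i(x)$ be the supremum of $e^{\kappa t}|\Phi_\sigma(t,0)x|$ over $t\ge0$ and over the signals made of an arc of mode $i$, of any length $s\ge0$, followed by an element of $\cS_\tau$. Both inequalities in~\eqref{eq:norms} follow by prepending an arc of mode $i$.
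\end{proof}

Whenever the linearization is UGAS, we fix $\kappa$, $\Gamma$ and $v_i$ as in Lemma~\ref{lem:conv}. The matrices $A_i$ are then Hurwitz, and $\bar x_i=-A_i^{-1}b_i$ is the equilibrium of mode $i$. For $\tau=0$ the norms $v_i$ coincide.

For polynomials $p,q$, we write $p\preceq q$ if $q-p$ is SOS, and we set $L_ip=\nabla p\cdot f_i$. We use the following classical facts.
\begin{itemize}[leftmargin=*]
\item SOS polynomials of bounded degree form a closed convex cone. In bounded degree, $\preceq$ is therefore preserved by limits and by integration against positive measures. It is also preserved by polynomial substitutions and by multiplication with an SOS polynomial.
\item A nonnegative polynomial that is univariate or quadratic is SOS.
\item A univariate polynomial $h$ that is nonnegative on $[0,\infty)$ has the form $s_0(t)+ts_1(t)$ with $s_0,s_1$ SOS. Hence $h(U)\succeq0$ whenever $U\succeq0$.
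\end{itemize}

\section{The Smallest Attractive Set}\label{sec:min}
Compact forward invariant sets need not exist under dwell time \cite[Lemma~4]{DEJ}. As in~\cite{ASJ,DEJ}, we use one set for each mode.

\begin{defn}
A family $X=(X_i)_{i\in\M}$ of nonempty closed sets is \emph{invariant} if $\Psi_i(t,X_i)\subseteq X_i$ and $\Psi_i(\tau,X_j)\subseteq X_i$ for all $t\ge0$ and $i,j\in\M$. Its \emph{region} is
\[
\cV(X)=\bigcup_{i,j\in\M}\ \bigcup_{t\in[0,\tau]}\Psi_j(t,X_i).
\]
\end{defn}

This is the formula by which the bounding region is built in~\cite{DEJ}. A solution that starts in $\bigcup_iX_i$ belongs to that union at every switching time, and so it never leaves $\cV(X)$.

Suppose that the linearization is UGAS on $\cS_\tau$. Let $K_i$ be the closure of the set of points reached from one of $\bar x_1,\dots,\bar x_M$ by finitely many arcs of length at least $\tau$, the last of which has mode $i$. The family $K=(K_i)$ is invariant, and $\bar x_i\in K_i$. We put $\cK=\cV(K)$, and write $\cK_\tau$ when the dwell time varies.

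\begin{thm}\label{thm:min}
Let $\tau\ge0$. System~\eqref{eq:sys} is ultimately bounded on $\cS_\tau$ if and only if its linearization is UGAS on $\cS_\tau$. In that case:
\begin{enumerate}[nosep]
\item the sets $K_i$ are compact, and $K_i\subseteq X_i$ for every invariant family $X$;
\item $\cK$ is the closure of $\{\Psi_\sigma(t,\bar x_j):\sigma\in\cS_\tau,\ t\ge0,\ j\in\M\}$, and
\begin{equation}\label{eq:attr}
|\Psi_\sigma(t,x)|_{\cK}\le\Gamma e^{-\kappa t}|x|_{K_1\cup\dots\cup K_M}\qquad\text{for all }x\in\R^n,\ t\ge0,\ \sigma\in\cS_\tau;
\end{equation}
\item $\cK$ is the smallest compact attractive set, and it is the intersection of all bounding regions.
\end{enumerate}
\end{thm}
\begin{proof}
If $D$ is a bounding region, \eqref{eq:diff} gives $\limsup_{t\to\infty}|\Phi_\sigma(t,0)x|\le\diam D$ for every $x$. By scaling $x$, the limit is zero, and Lemma~\ref{lem:conv} gives UGAS.

Conversely, assume UGAS. If $X$ is invariant, then $\bar x_j\in X_j$, since $X_j$ is closed and mode $j$ converges to $\bar x_j$. Hence $K_i\subseteq X_i$. With $b=\max_iv_i(b_i)$, variation of constants and~\eqref{eq:norms} give
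\[
v_i(\Psi_i(t,x))\le e^{-\kappa t}v_j(x)+(1-e^{-\kappa t})\,b/\kappa\qquad\text{if }j=i\text{ or }t\ge\tau .
\]
So the balls $\{v_i\le b/\kappa\}$ form an invariant family, and $K_i$ and $\cK$ are compact.

Solutions starting in $\bigcup_iK_i$ stay in $\cK$. Together with the definition of $K_i$ this gives the description of $\cK$, and together with~\eqref{eq:diff} it gives~\eqref{eq:attr}. In particular, $\cK+\varepsilon\B$ is a bounding region for every $\varepsilon>0$.

Finally, let $D$ be compact and attractive, and let $z=\Psi_\sigma(t,\bar x_j)$. Build a signal in $\cS_\tau$ from infinitely many blocks. In the $k$-th block, use mode $j$ for a time at least $\tau+1$ and until the state is within $1/k$ of $\bar x_j$. Then use $\sigma|_{[0,t)}$, and keep its last mode for a further time $\tau$. During this block the solution passes within $\Gamma/k$ of $z$. Hence $z\in D$, and $\cK\subseteq D$. Since bounding regions are attractive, Item~3 follows.
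\end{proof}

For $\tau=0$ all the $K_i$ equal $\cK$, which is the minimal forward invariant set $\cK_\infty$ of~\cite{DEJ}.

\section{Sum-of-Squares Certificates}\label{sec:sos}
The description of $\cK$ in Theorem~\ref{thm:min} gives inner approximations by simulation. In this section we determine how well $\cK$ can be approximated from outside by regions that come with an algebraic proof.

\subsection{Convergence at Rate $1/d$}
\begin{defn}
A \emph{certificate} of even degree $d\geq2$ consists of polynomials $V_1,\dots,V_M$ of degree $d$ and numbers $r,\beta,\epsilon>0$ such that, for all $i,j\in\M$,
\begin{subequations}\label{eq:cert}
\begin{align}
\epsilon\|x\|_d^d&\preceq V_i,\label{eq:ca}\\
L_iV_i&\preceq-\beta(V_i-r),\label{eq:cb}\\
V_i(\Psi_i(\tau,x))-r&\preceq e^{-\beta\tau}(V_j(x)-r).\label{eq:cc}
\end{align}
\end{subequations}
Its \emph{certified region} is $\cV(X)$, where $X_i=\{V_i\le r\}$.
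\end{defn}

For fixed $\beta$ these are semidefinite constraints, since $\Psi_i(\tau,\cdot)$ is affine. For $\tau=0$, condition~\eqref{eq:cc} says that the $V_i$ coincide, and~\eqref{eq:cert} becomes the system of constraints in \cite[Proposition~5]{DEJ}.

\begin{prop}\label{prop:sound}
If a certificate exists, the linearization is UGAS on $\cS_\tau$, and $K_i\subseteq X_i$ for all $i$. Replacing $r$ by any $r'>r$ gives a certificate whose region is a bounding region.
\end{prop}
\begin{proof}
By~\eqref{eq:ca}, $X_i$ is compact. It contains the minimizers of $V_i$, by~\eqref{eq:cb}. Conditions~\eqref{eq:cb} and~\eqref{eq:cc} give
\[
V_i(\Psi_i(t,x))-r\le e^{-\beta t}(V_j(x)-r)\qquad\text{if }j=i\text{ or }t\ge\tau,
\]
so $X$ is invariant. Raising $r$ clearly preserves~\eqref{eq:cert}. Let $X'_i=\{V_i\le r'\}$.

Consider a solution with mode $i_k$ on $[t_k,t_{k+1})$. By induction, $V_{i_k}(x(t))-r\le e^{-\beta t}(V_1(x(0))-r)$ for $t\in[t_k+\tau,t_{k+1}]$. For all large $t$ of this kind, $x(t)\in X'_{i_k}$. Every other large $t$ lies in an interval $[t_k,t_k+\tau]$ with $x(t_k)\in X'_{i_{k-1}}$. Thus $\cV(X')$ is a bounding region, and Theorem~\ref{thm:min} gives the remaining claims.
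\end{proof}

Our main result is a quantitative converse.

\begin{thm}\label{thm:sos}
Let $\tau\ge0$, and suppose that the linearization of~\eqref{eq:sys} is UGAS on $\cS_\tau$. There are constants $C$ and $d_0$, depending on the system, $\tau$ and $\kappa$, with the following property. For every $d\ge d_0$ there is a certificate of degree at most $d$, with $\beta=\kappa$, whose region $\cV(X)$ is a bounding region and satisfies
\[
K_i\subseteq X_i\subseteq K_i+\frac Cd\,\B,\qquad \cK\subseteq\cV(X)\subseteq\cK+\frac Cd\,\B .
\]
In particular, \eqref{eq:sys} is ultimately bounded on $\cS_\tau$ if and only if it has a certificate.
\end{thm}

We shall smooth the distance to $K_i$ with a polynomial kernel that is a square. This gives the required SOS inequalities up to errors that are very small on a cube, but large far away from it. These errors are absorbed by a high power of a Lyapunov function of the linearization. We need two lemmas for this. Throughout, $\theta=e^{-\kappa\tau}$.

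The first lemma uses Barvinok's approximation of a norm by an integral over the dual ball~\cite{Bar}; compare~\cite{PJad,Chesi}.

\begin{lemma}\label{lem:U}
There are an integer $m\geq1$, a cube $Q=[-R,R]^n$ containing every $K_i+\B$, and forms $U_i$ of degree $2m$, all equal if $\tau=0$, such that for all $N\ge1$ and $i,j\in\M$,
\begin{subequations}
\begin{align}
(2|x|/R)^{2m}&\preceq U_i,\label{eq:U1}\\
L_i(U_i^N)+\kappa U_i^N&\preceq1-U_i^N,\label{eq:U2}\\
U_i^N(\Psi_i(\tau,x))-\theta U_j^N(x)&\preceq1-\tfrac\theta2U_j^N(x)\qquad\text{if }\tau>0.\label{eq:U3}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let $D_i$ be the unit ball of the norm dual to $v_i$, and put $\bar U_i(x)=\int_{D_i}\langle\xi,x\rangle^{2m}d\xi$. If $E$ is invertible and $v_i(Ex)\le\varrho\, v_j(x)$ for all $x$, then $E^\top D_i\subseteq\varrho D_j$. A change of variables then gives
\[
\bar U_i(Ex)\preceq\varrho^{2m+n}|\det E|^{-1}\bar U_j(x).
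\]
Choose $m$ so large that $\alpha=(2m+n)\kappa+\min_i\tr A_i$ satisfies $\alpha\ge\kappa+3$ and, if $\tau>0$, also $8e^{-\alpha\tau}\le\theta$. By~\eqref{eq:norms},
\[
\bar U_i(e^{A_it}x)\preceq e^{-\alpha t}\bar U_i(x),\qquad \bar U_i(e^{A_i\tau}x)\preceq e^{-\alpha\tau}\bar U_j(x).
\]
Differentiating the first relation at $t=0$ gives $\nabla\bar U_i\cdot A_ix\preceq-\alpha\bar U_i$.

For fixed $w$, the inequalities $2ms^{2m-1}w\le s^{2m}+Cw^{2m}$ and $(s+w)^{2m}\le2s^{2m}+Cw^{2m}$ are univariate in $s$, so they hold for $\preceq$. Using them under the integral, we obtain
\[
L_i\bar U_i\preceq C-(\kappa+2)\bar U_i,\qquad \bar U_i(\Psi_i(\tau,x))\preceq C+\tfrac\theta4\bar U_j(x)\quad\text{if }\tau>0.
\]
Set $U_i=\bar U_i/(2C)$. Since $Nt^{N-1}(1-t)\le1$ for $t\ge0$,
\[
L_i(U_i^N)\preceq NU_i^{N-1}(1-U_i)-N(\kappa+1)U_i^N\preceq1-(\kappa+1)U_i^N ,
\]
which is~\eqref{eq:U2}. For $\tau>0$, convexity of $t^N$ on $[0,\infty)$ gives
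\[
U_i^N(\Psi_i(\tau,x))\preceq\big(\tfrac12(1+\tfrac\theta2U_j)\big)^N\preceq1+\tfrac\theta2U_j^N,
\]
which is~\eqref{eq:U3}. Finally, $\B\subseteq D_i$, so $\bar U_i\succeq\int_\B\langle\xi,x\rangle^{2m}d\xi=c|x|^{2m}$. Hence~\eqref{eq:U1} holds for all large $R$.
\end{proof}

The second lemma is a quantitative form of the idea, due to Lasserre and Netzer~\cite{LN}, of reaching the SOS cone by a perturbation of high degree.

\begin{lemma}\label{lem:abs}
If $\deg P\le mN$, then $P\preceq4^n(mN+1)^n\max_Q|P|\cdot(1+U_i^{nN})$ for every $i\in\M$.
\end{lemma}
\begin{proof}
Expand $P=\sum_\nu c_\nu T_\nu$, where $T_\nu(x)=\prod_lT_{\nu_l}(x_l/R)$ and $\nu\in\{0,\dots,mN\}^n$. By orthogonality, $|c_\nu|\le2^n\max_Q|P|$. For $k\le mN$ we have $T_k(t)^2\le1+(2t)^{2mN}$ on $\R$. With~\eqref{eq:U1}, this gives $T_{\nu_l}(x_l/R)^2\preceq1+U_i^N$. Hence
\[
T_\nu^2\preceq(1+U_i^N)^n\preceq2^{n-1}(1+U_i^{nN}).
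\]
It remains to sum the relations $c_\nu T_\nu\preceq|c_\nu|(1+T_\nu^2)/2\preceq2^{n-1}|c_\nu|(1+U_i^{nN})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Let $\ell$ be a large odd integer. No constant below depends on $\ell$.

\emph{The kernel.} We use a kernel of Jackson type; see~\cite{LS,GKV} for the use of positive and squared kernels in polynomial optimization. Let $\Omega$ be a closed ball, of diameter $\rho$, containing $Q'+\B$, where $Q'=Q\cup\bigcup_i\Psi_i(\tau,Q)$. Define
\[
\chi(z)=c_\ell\left(\frac{T_\ell(|z|/\rho)}{\ell|z|/\rho}\right)^{2n+2},\qquad \hat\chi(z)=(\ell^{-1}+\ell|z|^2)\chi(z),
\]
where $c_\ell$ is chosen so that $\int_{\rho\B}\chi=1$. As $\ell$ is odd, the quotient is a polynomial in $z$ of degree $\ell-1$. Thus $\chi$ and $\hat\chi$ are SOS.

For $|z|=\rho\sin\varphi$ with $\varphi\in[0,\pi/2]$, the quotient equals $\pm\sin(\ell\varphi)/(\ell\sin\varphi)$. Its modulus is at most $\min\{1,\rho/(\ell|z|)\}$, and at least $2/\pi$ if $|z|\le\rho/\ell$. Therefore $c_\ell\le C\ell^n$, and $\chi(z)\le C\ell^n(1+\ell|z|)^{-2n-2}$ on $\rho\B$. It follows that
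\begin{equation}\label{eq:tail}
\mu:=\int_{\rho\B}\hat\chi\le C/\ell,\qquad \chi(z)+\hat\chi(z)\le C\ell^{-n-1}\quad\text{for }1\le|z|\le\rho .
\end{equation}
Define the polynomials $\cJ g(x)=\int_\Omega g(y)\chi(x-y)\,dy$ and $H(x)=\int_\Omega\hat\chi(x-y)\,dy$. For $x\in Q'$ we have $\B\subseteq x-\Omega\subseteq\rho\B$. By~\eqref{eq:tail} and the inequality $2|z|\chi\le\hat\chi$, uniformly on $Q'$,
\begin{equation}\label{eq:approx}
\cJ1=1+O(\ell^{-n-1}),\qquad H=\mu+O(\ell^{-n-1}),\qquad \cJ g=g+O(\ell^{-1})\quad\text{for Lipschitz }g.
\end{equation}
Call a polynomial \emph{negligible} if it has degree at most $4(n+1)\ell$ and is $O(\ell^{-n-1})$ on $Q$. Put $N=4n(n+1)\ell$. Lemma~\ref{lem:abs}, applied with $N/n$ in place of $N$, shows that a negligible polynomial is $\preceq(C/\ell)(1+U_j^N)$ for every $j$.

\emph{The functions to be smoothed.} Let $W_i(x)=\min_{y\in K_i}v_i(x-y)$. This function is Lipschitz and $W_i\ge|\cdot|_{K_i}$. By invariance of $K$, \eqref{eq:diff} and~\eqref{eq:norms},
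\[
W_i(\Psi_i(t,x))\le e^{-\kappa t}W_i(x),\qquad W_i(\Psi_i(\tau,x))\le\theta W_j(x).
\]
In particular $\nabla W_i\cdot f_i+\kappa W_i\le0$ almost everywhere. Put $P_i=\cJ W_i\succeq0$.

\emph{Flow inequality.} We adapt Friedrichs' commutator estimate. Integration by parts gives
\[
L_iP_i(x)+\kappa P_i(x)=\int_\Omega\big(\nabla W_i(y)\cdot f_i(x)+\kappa W_i(y)\big)\chi(x-y)\,dy+E(x),
\]
where the boundary term $E$ is negligible by~\eqref{eq:tail}. For almost every $y$ and for all $x\in\R^n$,
\[
\nabla W_i(y)\cdot f_i(x)+\kappa W_i(y)\le\nabla W_i(y)\cdot A_i(x-y)\le C(\ell^{-1}+\ell|x-y|^2).
\]
Both ends have degree at most two in $x$, so the inequality between them holds for $\preceq$. Multiplying by $\chi(x-y)$ and integrating gives $L_iP_i+\kappa P_i\preceq CH+E$. As $H-\mu$ is negligible, there is a constant $C_1$ such that
\begin{equation}\label{eq:flow}
L_iP_i+\kappa P_i\preceq(C_1/\ell)(1+U_i^N).
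\end{equation}

\emph{Jump inequality.} Let $\tau>0$ and write $x'=\Psi_i(\tau,x)$, an affine function of $x$. By~\eqref{eq:approx}, the polynomial $P_i(x')-\theta P_j(x)$ differs by a negligible polynomial from
\[
D(x)=P_i(x')\cJ1(x)-\theta P_j(x)\cJ1(x')=\iint_{\Omega\times\Omega}\big(W_i(y')-\theta W_j(y)\big)\chi(x'-y')\chi(x-y)\,dy\,dy'.
\]
For all $y,y'$ and all $x\in\R^n$,
\begin{align*}
W_i(y')-\theta W_j(y)&\le W_i(y')-W_i(\Psi_i(\tau,y))\le C\big(|x'-y'|+|x-y|\big)\\
&\le C\big(\ell^{-1}+\ell|x'-y'|^2\big)+C\big(\ell^{-1}+\ell|x-y|^2\big).
\end{align*}
Again both ends have degree at most two in $x$. Hence $D\preceq C\big(H(x')\cJ1(x)+\cJ1(x')H(x)\big)$, and the right-hand side is $2C\mu$ plus a negligible polynomial. Enlarging $C_1$, we get
\begin{equation}\label{eq:jump}
P_i(\Psi_i(\tau,x))-\theta P_j(x)\preceq(C_1/\ell)(1+U_j^N).
\end{equation}

\emph{The certificate.} Put $\eta=2C_1/(\theta\ell)$ and
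\[
V_i=P_i+\eta U_i^N .
\]
These polynomials have degree $d_\ell=2mN=8mn(n+1)\ell$, and they satisfy~\eqref{eq:ca} by~\eqref{eq:U1}. Adding $\eta$ times~\eqref{eq:U2} to~\eqref{eq:flow}, and $\eta$ times~\eqref{eq:U3} to~\eqref{eq:jump}, gives
\[
L_iV_i+\kappa V_i\preceq2\eta,\qquad V_i(\Psi_i(\tau,x))-\theta V_j(x)\preceq2\eta\quad\text{if }\tau>0.
\]
For $\tau>0$, conditions~\eqref{eq:cb} and~\eqref{eq:cc} therefore hold with $\beta=\kappa$ at the level $r_0=2\eta/\min\{\kappa,1-\theta\}$. For $\tau=0$ the $V_i$ coincide, and we take $r_0=2\eta/\kappa$. In both cases let $r=2r_0$. By Proposition~\ref{prop:sound}, $K_i\subseteq X_i$ and $\cV(X)$ is a bounding region.

\emph{The error.} Outside $Q$ we have $U_i\ge4$, so $V_i\ge4^N\eta>r$ for large $\ell$, because $r/\eta$ is constant. Thus $X_i\subseteq Q$. For $x\in X_i$, \eqref{eq:approx} gives
\[
|x|_{K_i}\le W_i(x)\le P_i(x)+C/\ell\le r+C/\ell=O(1/\ell).
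\]
The maps $\Psi_j(t,\cdot)$, $t\in[0,\tau]$, are uniformly Lipschitz, so $\cV(X)\subseteq\cK+(C/\ell)\B$. Given $d$, take the largest odd $\ell$ with $d_\ell\le d$. The last assertion of the theorem follows from Theorem~\ref{thm:min} and Proposition~\ref{prop:sound}.
\end{proof}

The proof uses the unknown sets $K_i$. However, once $\kappa$, $m$ and $R$ are known, a single semidefinite program attains the same accuracy up to the sampling error of simulated points. As in~\cite{DEJ} it minimizes $r$, but it normalizes the $V_i$ differently.

\begin{cor}
In the setting of the previous proof, let $S_i\subseteq K_i$ be nonempty finite sets, and put $\delta=\max_i\max_{x\in K_i}|x|_{S_i}$. Minimize $r$ over polynomials $V_i$ of degree at most $d_\ell$, subject to~\eqref{eq:cb} and~\eqref{eq:cc} with $\beta=\kappa$, and to $V_i\succeq\cJ(|\cdot|_{S_i})$. There is a constant $C$, independent of $\ell$ and of the $S_i$, such that for large $\ell$ the optimal value is at most $\delta+C/\ell$. Moreover, every feasible point with $r+C/\ell<1$ satisfies
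\[
K_i\subseteq\{V_i\le r\}\subseteq K_i+(r+C/\ell)\B .
\]
\end{cor}
\begin{proof}
We have $|\cdot|_{S_i}\le W_i+\delta$, and $\delta\le\max_i\diam K_i$. Since $\cJ1-1$ is negligible, enlarging $C_1$ gives
\[
\cJ(|\cdot|_{S_i})\preceq P_i+\delta\cJ1\preceq P_i+\eta U_i^N+\delta+\eta .
\]
Adding $\delta+\eta$ to the polynomials and to the level constructed above thus gives a feasible point.

For any feasible point, \eqref{eq:cb} shows that $\bar x_i\in X_i=\{V_i\le r\}$. The family $X$ is invariant, so $K_i\subseteq X_i$. Also, $X_i$ is connected, since each of its points flows to $\bar x_i$ inside $X_i$. On $X_i\cap Q$, \eqref{eq:approx} gives $|x|_{S_i}\le r+C/\ell<1$. Hence $X_i$ does not meet $\partial Q$, and $X_i\subseteq Q$.
\end{proof}

\subsection{Optimality of the Rate}
The order $1/d$ is not an artifact of the proof, nor of the use of SOS constraints.

\begin{thm}\label{thm:lower}
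For every $\tau\ge0$ there are $c>0$ and a system~\eqref{eq:sys} with three modes in $\R^{30}$, whose linearization is UGAS even on $\cS_0$, with the following property. If a polynomial $V$ of degree at most $d$, where $d\geq1$, satisfies $K_1\subseteq\{V\le r\}$, then $\{V\le r\}$ contains a point at distance at least $c/d$ from $\cK$.

In particular, every certified region of degree at most $d$, and every bounding region of the form $\{V\le r\}$ with $\deg V\le d$, is at Hausdorff distance at least $c/d$ from $\cK$.
\end{thm}

The idea is to make a Sierpi\'nski gasket appear on the boundary of $\cK$. One linear functional of the state will record the past modes. A second one will penalize every switch that does not occur on a fixed grid of times. The next lemma provides the penalty. Put $g(s)=1-\cos s$ and $\gamma_i=i-2$ for $i=1,2,3$.

\begin{lemma}\label{lem:window}
Let $\varsigma:[0,2\pi]\to\{1,2,3\}$ be measurable, and let $u$ be absolutely continuous with $|u'|\le|g'|$ almost everywhere. Then there is a mode $i$ such that
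\[
\int_{\{\varsigma\ne i\}}g^2\,ds\le256\int_0^{2\pi}(u-\gamma_\varsigma g)^2\,ds .
\]
\end{lemma}
\begin{proof}
Let $w=u/g$ on $(0,2\pi)$. Choose $i$ so that $\gamma_i$ is a point of $\{-1,0,1\}$ nearest to $w(\pi)$. Let $J\ni\pi$ be the largest interval on which $\gamma_i$ remains a nearest point to $w$. On $J\cap\{\varsigma\ne i\}$ we have $|w-\gamma_\varsigma|\ge1/2$, so $g^2\le4(u-\gamma_\varsigma g)^2$.

Suppose that the left endpoint $s_0$ of $J$ is positive. Then $s_0\le\pi$ and $w(s_0)=\pm1/2$. Let $s\in[\frac{15}{16}s_0,s_0]$. Concavity of $\sin(s/2)$ gives $g(s)\ge(\frac{15}{16})^2g(s_0)\ge\frac78g(s_0)$. As $g$ increases on $[0,\pi]$, we also have $|u(s)-u(s_0)|\le g(s_0)-g(s)\le g(s_0)/8$. Hence, for every mode $j$,
\[
|u(s)-\gamma_jg(s)|\ge\tfrac12g(s_0)-\tfrac28g(s_0)=\tfrac14g(s_0).
\]
It follows that $256\int_0^{s_0}(u-\gamma_\varsigma g)^2\ge s_0g(s_0)^2\ge\int_0^{s_0}g^2$. The part to the right of $J$ is treated by the symmetry $s\mapsto2\pi-s$. Adding the three estimates proves the lemma.
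\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling time we may assume that $\tau\le2\pi$.

\emph{The system.} For $q=(q_0,q_1,q_2,q_3)\in\R^4$, define $N_iq=(0,-q_2,q_1,\gamma_iq_2)$. The flow of $N_i$ rotates $(q_1,q_2)$ and preserves $q_0$ and $q_3+\gamma_iq_1$. Thus $e^{2\pi N_i}=I$. Put
\[
a=\frac{\ln2}{2\pi},\qquad \omega=\int_0^\infty e^{-as}g^2\,ds,\qquad p_1=(0,0),\quad p_2=(1,0),\quad p_3=(0,1).
\]
The state is a triple $Z=(Z_0,Z_1,Z_2)$ of symmetric $4\times4$ matrices, and mode $i$ is
\[
\dot Z_l=N_i^\top Z_l+Z_lN_i-aZ_l+B_{l,i},\qquad l=0,1,2.
\]
The symmetric matrices $B_{l,i}$ are defined by
\[
q^\top B_{0,i}q=\big(q_3-\gamma_i(q_0-q_1)\big)^2,\qquad (q^\top B_{1,i}q,\ q^\top B_{2,i}q)=\omega^{-1}(q_0-q_1)^2p_i .
\]
The linearization maps $Z_l$ in time $t$ to $e^{-at}\Theta^\top Z_l\Theta$, where $\Theta$ is a transition matrix of the switched system with matrices $N_i$. Since $\|\Theta\|\le1+t$, the linearization is UGAS on $\cS_0$. Moreover, it maps $Z$ to $Z/2$ along any arc of length $2\pi$, so that
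\begin{equation}\label{eq:ifs}
F_i(Z):=\Psi_i(2\pi,Z)=\tfrac12(Z+\bar x_i).
\end{equation}

\emph{Two functionals.} With $q_*=(1,1,0,0)$, put $y(Z)=q_*^\top Z_0q_*$ and $\xi(Z)=(q_*^\top Z_1q_*,q_*^\top Z_2q_*)$. Consider a solution $Z(t)=\Psi_\sigma(t,\bar x_j)$, extended to $t<0$ by $\sigma=j$ and $Z=\bar x_j$. Fix $T\geq0$ and put $\varsigma(s)=\sigma(T-s)$. The solution of $\dot q=N_\varsigma q$ with $q(0)=q_*$ is
\[
q(s)=(1,\cos s,\sin s,u(s)),\qquad u(s)=\int_0^s\gamma_{\varsigma(t)}\sin t\,dt .
\]
The derivative of $e^{-as}q(s)^\top Z_l(T-s)q(s)$ is $-e^{-as}q(s)^\top B_{l,\varsigma(s)}q(s)$. Integrating over $[0,\infty)$ gives
\begin{equation}\label{eq:func}
y(Z(T))=\int_0^\infty e^{-as}(u-\gamma_\varsigma g)^2\,ds,\qquad \xi(Z(T))=\omega^{-1}\int_0^\infty e^{-as}g^2p_\varsigma\,ds .
\end{equation}
In particular, $y(\bar x_i)=0$ and $\xi(\bar x_i)=p_i$.

Let $\cG=\{\sum_{k\ge0}2^{-k-1}p_{i_k}:i_k\in\{1,2,3\}\}$ be the Sierpi\'nski gasket. On $I_k=[2\pi k,2\pi(k+1)]$ we have $2^{-k-1}\le e^{-as}\le2^{-k}$ and $\omega^{-1}\int_{I_k}e^{-as}g^2=2^{-k-1}$. Let $i_k$ be the mode given by Lemma~\ref{lem:window} on $I_k$. Then~\eqref{eq:func} yields
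\[
\Big|\xi(Z(T))-\sum_k2^{-k-1}p_{i_k}\Big|\le\frac{\sqrt2}{\omega}\sum_k2^{-k}\int_{I_k\cap\{\varsigma\ne i_k\}}g^2\le\frac{512\sqrt2}{\omega}\,y(Z(T)).
\]
By Item~2 of Theorem~\ref{thm:min}, $|\xi(Z)|_\cG\le Cy(Z)$ for all $Z\in\cK$.

Let $\mathcal P$ be the affine plane through $\bar x_1,\bar x_2,\bar x_3$. On $\mathcal P$ the functional $y$ vanishes, and $\xi$ is a bijection onto $\R^2$. Comparing $z\in\mathcal P$ with a nearest point of $\cK$, and using the linearity of $y$ and $\xi$, we obtain
\begin{equation}\label{eq:gasket}
|\xi(z)|_\cG\le C|z|_\cK\qquad\text{for all }z\in\mathcal P .
\end{equation}

\emph{Counting sign changes.} Identify $\mathcal P$ with $\R^2$ through $\xi$. Choose $k$ with $d+2\le2^k<2(d+2)$, and for $0\le j<2^{k-1}$ put
\[
a_j=2^{-k}\big(j,\tfrac38\big),\qquad z_j=2^{-k}\big(j+\tfrac38,\tfrac38\big).
\]
By~\eqref{eq:ifs}, $(0,\frac38)=F_1F_3F_1(p_3)$. The point $a_j$ is the image of $(0,\frac38)$ under a composition of $k$ maps from $\{F_1,F_2\}$, the outermost being $F_1$. Since $\tau\le2\pi$, this shows that $a_j\in K_1$.

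On the other hand, $2^{k+1}\cG\subseteq\mathbb Z^2+\Delta$, where $\Delta$ is the triangle with vertices $p_1,p_2,p_3$. The point $2^{k+1}z_j=(2j+\frac34,\frac34)$ is at distance at least $1/4$ from $\mathbb Z^2+\Delta$. By~\eqref{eq:gasket}, $|z_j|_\cK\ge2^{-k-3}/C\ge c/d$.

Suppose that $V(z_j)>r$ for every $j$. For $r'$ slightly larger than $r$, the polynomial $V-r'$ then takes alternating signs at the $2^k$ collinear points $a_0,z_0,a_1,z_1,\dots$. It has at least $2^k-1>d$ zeros on their line, which is impossible. So some $z_j$ belongs to $\{V\le r\}$. The last assertion follows from Proposition~\ref{prop:sound} and Theorem~\ref{thm:min}.
\end{proof}

\section{The Critical Dwell Time}\label{sec:crit}
The bounding regions of~\cite{DEJ} diverge as $\tau$ decreases to the minimum dwell time, and so do the balls $\{v_i\le b/\kappa\}$ used in Section~\ref{sec:min}, relative to their norms. We now determine the behavior of $\cK_\tau$ itself, for $M=2$ and Hurwitz matrices $A_1,A_2$ of any size.

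\subsection{Growth of the Attractive Set}
We assume that stability is lost through one periodic signal, and that departures from this signal are penalized at the natural order. The penalty is linear for an arc held at the dwell-time constraint, and quadratic for a free arc. The definition is modelled on the dominant products of discrete-time theory, see~\cite{PJ}.

\begin{defn}\label{def:dom}
Let $0<\tau_1\le\tau_2$. Put $\varphi_1(t)=\min\{1,|t-\tau_1|\}$. Put $\varphi_2=\varphi_1$ if $\tau_2=\tau_1$, and $\varphi_2(t)=\min\{1,|t-\tau_2|^2\}$ otherwise. The pair $(\tau_1,\tau_2)$ is a \emph{dominant cycle} with \emph{multiplier} $\lambda\in\{1,-1\}$ if:
\begin{enumerate}[label=(D\arabic*),nosep]
\item $\lambda$ is an algebraically simple eigenvalue of $\Pi=e^{A_2\tau_2}e^{A_1\tau_1}$, and the other eigenvalues have modulus less than $1$;
\item there are $C_0\geq1$ and $c_0>0$ such that, for all alternating modes $i_1,\dots,i_N$ and all lengths $s_k\ge\tau_1$,
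\[
\|e^{A_{i_N}s_N}\cdots e^{A_{i_1}s_1}\|\le C_0\exp\Big(-c_0\sum_{k=1}^N\varphi_{i_k}(s_k)\Big).
\]
\end{enumerate}
\end{defn}

If $\tau>\tau_1$, every arc of mode $1$ is penalized in (D2), so the linearization is UGAS on $\cS_\tau$ by Lemma~\ref{lem:conv}. By (D1), it is not UGAS if $\tau\le\tau_1$. Hence $\tau_1$ is the minimum dwell time $\tau_{\min}$.

\begin{thm}\label{thm:crit}
Let $M=2$, let $A_1,A_2$ be Hurwitz, and suppose that they have a dominant cycle $(\tau_1,\tau_2)$ with multiplier $\lambda$. Put
\[
\gamma=\begin{cases}1&\text{if }\lambda=1,\\ 1/2&\text{if }\lambda=-1\text{ and }\tau_2>\tau_1,\\ 0&\text{if }\lambda=-1\text{ and }\tau_2=\tau_1.\end{cases}
\]
For all $b_1,b_2$ we have $\diam\cK_\tau\le C(\tau-\tau_1)^{-\gamma}$ as $\tau\searrow\tau_1$. Also $\diam\cK_\tau\ge c(\tau-\tau_1)^{-\gamma}$ as $\tau\searrow\tau_1$, unless $\bar x_1-\bar x_2$ lies in a hyperplane that depends only on $A_1,A_2$. If $\gamma=0$, then in addition $|\Psi_\sigma(t,x)|\le C(1+|x|)$ for all $x\in\R^n$, $t\ge0$ and $\sigma\in\cS_{\tau_1}$.
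\end{thm}
\begin{proof}
Write $\varepsilon=\tau-\tau_1\in(0,1]$. No constant below depends on $\varepsilon$ or on the signal.

\emph{Upper bounds.} Follow a solution from $x_0$ up to its $N$-th switching time. Let $i_k$ and $s_k\ge\tau$ be the mode and the length of the $k$-th arc, and let $x_k$ be the state at its end. Put
\[
\psi_k=\varphi_{i_k}(s_k),\qquad \pi_k=\exp\Big(-c_0\sum_{l=k+1}^N\psi_l\Big).
\]
Every second arc has $\psi_k\ge\varepsilon$. Also, $\psi_k\le C(1-e^{-c_0\psi_k})$, so $\psi_k\pi_k\le C(\pi_k-\pi_{k-1})$. Therefore
\begin{equation}\label{eq:sums}
\sum_k\pi_k\le C/\varepsilon,\qquad \sum_k\psi_k\pi_k\le C .
\end{equation}
Fix two points $z_1,z_2$, let $i_0$ be the mode other than $i_1$, and put $y_k=x_k-z_{i_k}$. Then
\[
y_k=e^{A_{i_k}s_k}y_{k-1}+w_k,\qquad w_k=\Psi_{i_k}(s_k,z_{i_{k-1}})-z_{i_k},
\]
and (D2) gives $|y_N|\le C_0|y_0|+C_0\sum_k|w_k|\pi_k$. The $w_k$ are bounded because both modes are Hurwitz. So the sum is always at most $C/\varepsilon$.

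If $\lambda=-1$, then $I-\Pi$ is invertible, and we can choose $z_1,z_2$ with $\Psi_1(\tau_1,z_2)=z_1$ and $\Psi_2(\tau_2,z_1)=z_2$. With this choice, $|w_k|\le C\min\{1,|s_k-\tau_{i_k}|\}$. If $\tau_2=\tau_1$, this reads $|w_k|\le C\psi_k$, and the sum is bounded by~\eqref{eq:sums}. This argument also applies when $\varepsilon=0$. If $\tau_2>\tau_1$, then
\[
|w_k|\le C\sqrt{\psi_k}\le C\big(\sqrt\varepsilon+\psi_k/\sqrt\varepsilon\big),
\]
and the sum is at most $C/\sqrt\varepsilon$ by~\eqref{eq:sums}.

During the next arc the state stays below $C(1+|x_N|)$ in norm. Item~2 of Theorem~\ref{thm:min} now gives the upper bounds, and the case $\varepsilon=0$ gives the last assertion.

\emph{Lower bounds.} Since $\bar x_1,\bar x_2\in\cK_\tau$, the case $\gamma=0$ is clear. For a periodic signal in $\cS_\tau$, the return map has a fixed point by UGAS, and this point lies in $\cK_\tau$ by attractivity. It suffices to find large fixed points. Let $\zeta\neq0$ satisfy $\zeta^\top\Pi=\lambda\zeta^\top$.

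Suppose that $\lambda=1$. Use mode $1$ for time $\tau$ and mode $2$ for time $\max\{\tau_2,\tau\}$. The return map is $x\mapsto\Pi_\varepsilon x+g_\varepsilon$, with $\Pi_\varepsilon=\Pi+O(\varepsilon)$ and $g_\varepsilon=g_0+O(\varepsilon)$. Its fixed point satisfies
\[
|\zeta^\top g_\varepsilon|=|\zeta^\top(I-\Pi_\varepsilon)x|\le C\varepsilon|x| .
\]
Thus $|x|\ge c/\varepsilon$ if $\zeta^\top g_0\ne0$. From $g_0=e^{A_2\tau_2}(I-e^{A_1\tau_1})\bar x_1+(I-e^{A_2\tau_2})\bar x_2$ we get
\[
\zeta^\top g_0=\zeta^\top(e^{A_2\tau_2}-I)(\bar x_1-\bar x_2).
\]
This is a nonzero linear form in $\bar x_1-\bar x_2$, since $e^{A_2\tau_2}-I$ is invertible.

Suppose that $\lambda=-1$ and $\tau_2>\tau_1$. Use modes $1,2,1,2$ for times $\tau,\tau_2,\tau,\tau_2+\delta$, which is admissible for small $\varepsilon$ and $|\delta|$. In the coordinate $y=x-z_2$, the return map is $y\mapsto P(\varepsilon,\delta)y+g(\varepsilon,\delta)$, where
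\[
P(0,0)=\Pi^2,\qquad g(\varepsilon,\delta)=\delta f_2(z_2)+O(\varepsilon+\delta^2).
\]
The simple eigenvalue $1$ of $\Pi^2$ continues to a smooth real eigenvalue $\nu(\varepsilon,\delta)$, with a smooth left eigenvector $\zeta(\varepsilon,\delta)$ such that $\zeta(0,0)=\zeta$. By (D2), $\nu(0,\delta)\le1$ for small $\delta$ of either sign. Hence $\partial_\delta\nu(0,0)=0$, and $1-\nu=O(\varepsilon+\delta^2)$. Take $\delta=\sqrt\varepsilon$. The fixed point then satisfies
\[
(1-\nu)\,\zeta(\varepsilon,\delta)^\top y=\sqrt\varepsilon\,\zeta^\top f_2(z_2)+O(\varepsilon),
\]
so $|y|\ge c/\sqrt\varepsilon$ if $\zeta^\top f_2(z_2)\ne0$. Finally,
\[
f_2(z_2)=A_2(I-\Pi)^{-1}e^{A_2\tau_2}(I-e^{A_1\tau_1})(\bar x_1-\bar x_2),
\]
and the matrix in this formula is invertible. So the exceptional set is again a hyperplane.
\end{proof}

\begin{rem}[Origin of the exponent $1/2$]
When $\lambda=-1$, the contributions of the affine terms cancel over two consecutive cycles. Lengthening a free arc by $\delta$ in every second cycle breaks this cancellation at order $\delta$, while it costs only $\delta^2$ in contraction. The response has size $\delta/(\varepsilon+\delta^2)$, which is largest at $\delta=\sqrt\varepsilon$. A balance of the same kind produces sublinear growth in the marginally unstable linear example of Protasov and Jungers~\cite{PJ}. \hfill$\triangle$
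\end{rem}

\subsection{All Three Cases Occur Robustly}
\begin{prop}
For each $\gamma\in\{0,\frac12,1\}$ there is a nonempty open set of pairs of Hurwitz $2\times2$ matrices that have a dominant cycle with exponent $\gamma$.
\end{prop}
\begin{proof}
\emph{A base pair.} Let
\[
A_2=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad h(t)=\ln\|e^{A_2t}\|=\operatorname{arsinh}(2t)-t .
\]
On $(0,\infty)$ we have $h''<0$. The maximum of $h$ is attained at $\sqrt3/2$, and $h(1)>0$. Choose $\lambda\in\{1,-1\}$, and let $(\tau_1,\tau_2)$ be either $(1/2,\sqrt3/2)$, the \emph{free case}, or $(1,1)$, the \emph{tight case}. These choices cover the three values of $\gamma$.

Let $u,w$ be unit vectors with $e^{A_2\tau_2}u=e^{h(\tau_2)}w$, and put $a=h(\tau_2)/\tau_1>0$. Let $A_1=-aI+S$, where $S$ is skew-symmetric and $e^{S\tau_1}w=\lambda u$. Then $\Pi w=\lambda w$. By the singular value decomposition of $e^{A_2\tau_2}$, the unit vector $w^\perp$ is also an eigenvector of $\Pi$, with an eigenvalue of modulus less than $1$.

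\emph{Continuation of the cycle.} Let $(A_1',A_2')$ be close to $(A_1,A_2)$, and let $\Lambda(s,t)$ be the logarithm of the spectral radius of $e^{A_2't}e^{A_1's}$. Near the base point, $\Lambda$ is smooth in $s$, $t$ and the matrices. For the base pair, $\Lambda(s,t)\le h(t)-as$, with equality at $(\tau_1,\tau_2)$. At that point, therefore,
\[
\partial_s\Lambda=-a,\qquad \partial_t\Lambda=h'(\tau_2)\le0,\qquad \partial_t^2\Lambda\le h''(\tau_2)<0 .
\]
By the implicit function theorem there is a nearby $(\tau_1',\tau_2')$ at which $\Lambda=0$, with $\partial_t\Lambda=0$ in the free case and $\tau_1'=\tau_2'$ in the tight case. The matrix $\Pi'=e^{A_2'\tau_2'}e^{A_1'\tau_1'}$ satisfies (D1) with the same $\lambda$.

\emph{Dominance.} Let $|\cdot|_2$ be the inner-product norm in which two eigenvectors of $\Pi'$, close to $w$ and $w^\perp$, are orthonormal. Put $|x|_1=e^{-a\tau_1}|e^{-A_1'\tau_1'}x|_2$. Both norms are close to the Euclidean norm. Write $\|\cdot\|_{j\to i}$ for the operator norm from $|\cdot|_j$ to $|\cdot|_i$. As $A_1'$ is close to $-aI+S$,
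\begin{equation}\label{eq:one}
\ln\|e^{A_1't}\|_{2\to1}\le-a\tau_1-\tfrac a2(t-\tau_1')\qquad\text{for }t\ge\tau_1' .
\end{equation}
Put $\tilde h(t)=\ln\|e^{A_2't}\|_{1\to2}$. Then
\[
\tilde h(t)-a\tau_1=\ln\|e^{A_2't}e^{A_1'\tau_1'}\|_{2\to2}\ge\Lambda(\tau_1',t),
\]
and both sides vanish at $t=\tau_2'$. The largest singular value of $e^{A_2t}$ is simple for $t>0$. So $\tilde h$ is smooth and $C^2$-close to $h$ on any fixed compact subinterval of $(0,\infty)$. It follows that $\tilde h'(\tau_2')=\partial_t\Lambda(\tau_1',\tau_2')$, which is zero in the free case and negative in the tight case.

Uniformly over small perturbations, $\tilde h(t)\le C-t/2$. Fix $L\ge2$ such that $\tilde h\le a\tau_1-1$ on $[L,\infty)$. For small enough perturbations, $\tilde h$ is strongly concave on $[1/4,L]$. Hence, with $\varphi_2$ defined from $(\tau_1',\tau_2')$,
\begin{equation}\label{eq:two}
\ln\|e^{A_2't}\|_{1\to2}\le a\tau_1-c\,\varphi_2(t)\qquad\text{for }t\ge\tau_1' .
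\end{equation}
Add~\eqref{eq:one} and~\eqref{eq:two} along an alternating sequence of arcs. The terms $\pm a\tau_1$ cancel in pairs, and (D2) follows.
\end{proof}

Thus, on an open set of planar linear parts and for all affine terms, $\cK_\tau$ stays bounded as $\tau\searrow\tau_{\min}$. For such systems, the divergence described in \cite[Remark~3]{DEJ} comes from the estimates and not from the dynamics.

\section{Conclusion}\label{sec:concl}
For every dwell time, ultimate boundedness of a switched affine system is equivalent to uniform asymptotic stability of its linearization, and to the existence of an SOS certificate. When these hold, certificates of degree at most $d$ approximate the smallest attractive set within $O(1/d)$, and this order is optimal in the worst case. For two modes with a dominant cycle and equilibria in general position, the set grows near the minimum dwell time with exponent $1$, $1/2$ or $0$.

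Several questions remain. Our lower bound uses three modes in dimension $30$, and we do not know the optimal rate in the plane. We have not estimated the constants of Theorem~\ref{thm:sos} in terms of the dimension. We have also not shown that dominant cycles, possibly with more arcs, exist for generic systems.

\end{document}
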